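\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, urlcolor=blue, linktocpage=true}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}

\title[On the optimal approximation by networks with fixed weights]{On the optimal approximation by single hidden layer networks with fixed weights and an elementary activation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guliyev and Ismailov proved that two hidden neurons with the fixed weight $1$ can approximate any continuous function on an interval. Their sigmoidal activation function is assembled from infinitely many pieces, is not monotone and depends on the interval, and no bound is given for the thresholds. We prove the same property, on all intervals at once, for a strictly increasing real analytic sigmoidal function given by a short elementary formula. We then construct an elementary function of the same kind whose thresholds are asymptotically optimal, including the constant, for every H\"older class and every number $r\ge2$ of neurons. For example, with thresholds bounded by $T$, its worst-case error on the Lipschitz class on $[a,b]$ is $(1+o(1))(b-a)/(r\log_2T)$. Finally, we prove the matching lower bound, which holds for all continuous activation functions and unrestricted outer coefficients.
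\end{abstract}

\maketitle
\tableofcontents

\section{Introduction} \label{sec:introduction}

A single hidden layer feedforward neural network (SLFN) with one input, $r$ hidden neurons and all weights equal to $1$ computes a sum
\begin{equation} \label{eq:net}
  \sum_{i=1}^r c_i\sigma(x-\theta_i)
\end{equation}
with real coefficients $c_i$ and real thresholds $\theta_i$. The activation function $\sigma$ is called \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

In the classical density theorems (see, e.g., \cite{C89, LLPS93}) the weights are free and the number of neurons grows as the error decreases. Hahm and Hong \cite{HH04} showed that, for univariate functions, all neurons may share one weight. This weight and the number of neurons still depend on the error. Guliyev and Ismailov, who had earlier treated networks with one neuron and an additive constant \cite{GI16}, removed both dependences by a special choice of $\sigma$.

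\begin{theorem}[Guliyev and Ismailov \cite{GI18}] \label{thm:GI}
Given a compact set $Q\subset\mathbb R$ and $\lambda>0$, there is an algorithmically constructed $C^\infty$ sigmoidal function for which the networks~\eqref{eq:net} with $r=2$ are dense in $C(Q)$. This function depends on $\lambda$ and on the diameter of $Q$, and it differs from an increasing function by at most $\lambda$.
\end{theorem}

The graph of this function contains a rescaled copy of every monic polynomial with rational coefficients, and a threshold selects the required copy. In one example of \cite{GI18}, the error $0.01$ is reached with a threshold of order $10^{5556115}$. This raises two questions. How simple can the activation function be? And how large must the thresholds be?

Concerning the first question, Maiorov and Pinkus \cite{MP99} proved the existence of an analytic, strictly increasing sigmoidal function for which three neurons suffice. It is also built from a dense sequence of functions. Yarotsky \cite{Y21} and Zhang, Shen and Yang \cite{ZSY22} found simple piecewise defined activation functions for which networks of a fixed size are dense. Li, Yang and Zhang \cite{LYZ26} gave a piecewise defined $C^\infty$ example and sigmoidal examples of finite smoothness. All three works use several hidden layers and free weights. Even in that setting, Yarotsky asked whether the activation function can be elementary and analytic on the whole line. Outside the theory of neural networks, Boshernitzan \cite{B86} found dense families given by integrals with a few parameters. Laczkovich and Ruzsa \cite{LR00} showed that elementary expressions of bounded depth, with arbitrary real constants, uniformly approximate every differentiable function on $\mathbb R$ whose derivative is bounded by an iterated exponential.

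Concerning the second question, the closest result known to us is due to Cheng, Wang and Wang \cite{CWW26}. For H\"older classes of order $\alpha\le1$ in $d$ variables, they obtained networks of a fixed size whose parameters take $O(\varepsilon^{-d/\alpha})$ bits, which is the optimal order. These networks have two hidden layers, free weights and a discontinuous activation function defined by a table. For an activation function made of the floor and exponential functions, their bound has an extra logarithm. Related estimates in $L^p$ were obtained in \cite{LSYZ26}. Lower bounds of this type usually assume that the parameters have few bits \cite{CWW26}, or that all of them are bounded and the activation function is Lipschitz \cite{PW22}. For translates of an arbitrary periodic function, lower bounds in terms of the number of translates can be found in \cite{DH20}.

In this paper, we answer both questions for the networks~\eqref{eq:net} themselves. We show that Theorem~\ref{thm:GI} holds, for all $Q$ at once and with $\lambda=0$, for the function
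\begin{equation} \label{eq:sigma}
  \sigma(x)=\frac12+\frac1\pi\arctan\left(x+\frac{\cos^2\pi y}{8\log y}\,
  \sin\frac{\pi^2v}{\sqrt{1+v^2\sin^2(\pi\sqrt v)}}\right),
\end{equation}
where
\begin{equation} \label{eq:yv}
  y=\sqrt{x^2+25}\,\log(x^2+25),\qquad
  v=y-\frac1\pi\arctan\frac{\sin2\pi y}{1+e^{-y}+\cos2\pi y}
\end{equation}
(Theorem~\ref{thm:1}). Next, for every H\"older class and every $r\ge2$, we find the exact asymptotics of the least error that any continuous activation function can guarantee with thresholds in $[-T,T]$. One elementary, analytic, strictly increasing sigmoidal function $\sigma_*$ attains this asymptotics for all orders of smoothness, all intervals and all $r\ge2$ (Theorem~\ref{thm:3}). The formula for $\sigma_*$ is obtained effectively, but it is too long to be displayed. We do not claim optimal thresholds for the short formula~\eqref{eq:sigma}.

\section{Construction of two sigmoidal functions} \label{sec:construction}

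We call a function on an interval \emph{elementary} if it is obtained from the variable, rational constants and $\pi$ by finitely many arithmetic operations and applications of $\exp$, $\log$, $\sin$ and $\arctan$. Denominators must not vanish and arguments of $\log$ must be positive on the interval. Such a function is real analytic. Cosines and square roots of positive functions are available. Definitions by cases and integer parts are not allowed, and neither are arbitrary real constants, whose digits could hide an infinite table.

Put $G(x):=\frac12+\frac1\pi\arctan x$. Both activation functions will have the form
\begin{equation} \label{eq:form}
  G(x+V(x)),\qquad V\text{ elementary on }\mathbb R,\quad |V|\le1,\quad |V'|<1.
\end{equation}
The construction has five steps. Only the first two are needed for the function~\eqref{eq:sigma}.

\medskip
1. We begin with an analytic substitute for the nearest integer $\langle y\rangle:=\lfloor y+1/2\rfloor$. For $\eta>0$ set
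\begin{equation*}
  \kappa(y,\eta):=y-\frac1\pi\arctan\frac{\sin2\pi y}{1+\eta+\cos2\pi y}.
\end{equation*}
If $y\notin\mathbb Z+1/2$, the subtraction formula for the arctangent gives
\begin{equation*}
  \kappa(y,\eta)=\langle y\rangle+\frac1\pi\arctan\left(\frac{\eta}{2+\eta}\tan\pi y\right).
\end{equation*}
Hence $\kappa$ lies between $\langle y\rangle$ and $y$, and
\begin{equation} \label{eq:kappa}
  |\cos\pi y|\,|\kappa-\langle y\rangle|\le\frac{\eta}{2\pi},\qquad
  \cos^2(\pi y)\,|\partial_y\kappa|\le\frac\eta2,\qquad
  \cos^2(\pi y)\,|\partial_\eta\kappa|\le\frac12.
\end{equation}

\begin{lemma} \label{lem:round}
Let $A\in C^1[1,\infty)$ and let $\eta\in C^1[2,\infty)$ be positive. For $y\ge2$ put
\begin{equation*}
  U(y):=\cos^2(\pi y)\,A\bigl(\kappa(y,\eta(y))\bigr),\qquad
  \Omega(y):=\bigl(\eta(y)+|\eta'(y)|\bigr)\max_{|v-y|\le1/2}|A'(v)|.
\end{equation*}
Then
\begin{equation*}
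  |U(y)-\cos^2(\pi y)A(\langle y\rangle)|\le\Omega(y),\qquad
  |U'(y)+\pi\sin(2\pi y)A(\langle y\rangle)|\le2\Omega(y).
\end{equation*}
\end{lemma}
\begin{proof}
On $\mathbb Z+1/2$ both left-hand sides vanish. Elsewhere we have
\begin{equation*}
  U'=-\pi\sin(2\pi y)A(\kappa)+\cos^2(\pi y)A'(\kappa)(\partial_y\kappa+\eta'\partial_\eta\kappa).
\end{equation*}
It remains to apply the mean value theorem to $A(\kappa)-A(\langle y\rangle)$ and use~\eqref{eq:kappa}.
\end{proof}

2. For $v\ge1$ let
\begin{equation} \label{eq:A}
  A(v):=\sin\Phi(v),\qquad \Phi(v):=\pi^2\bigl(\sin^2(\pi\sqrt v)+v^{-2}\bigr)^{-1/2}.
\end{equation}
From now on $U$ denotes the function of Lemma~\ref{lem:round} for this $A$ and $\eta(y)=e^{-y}$. With $y=y(x)$ from~\eqref{eq:yv}, the function~\eqref{eq:sigma} is
\begin{equation*}
  \sigma(x)=G(x+V(x)),\qquad V(x):=\frac{U(y(x))}{8\log y(x)}.
\end{equation*}

Let us verify~\eqref{eq:form}. Since $y>16$ and $|U|\le1$, we have $|V|\le1$. Differentiation gives $|A'(v)|\le\pi^2(\frac\pi2v^{3/2}+1)\le26v^{3/2}$. Therefore
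\begin{equation} \label{eq:Omega}
  \Omega(y)\le52(y+1)^{3/2}e^{-y}<10^{-3},\qquad y\ge16,
\end{equation}
and $|U'(y)|\le3.2$ by Lemma~\ref{lem:round}. With $z=\sqrt{x^2+25}$ we have $y=2z\log z\ge ez$, so that $|y'(x)|\le2\log z+2\le2\log y$. Thus
\begin{equation*}
  |V'(x)|\le2\log y\left(\frac{3.2}{8\log y}+\frac1{8y\log^2y}\right)<1.
\end{equation*}

3. To construct $\sigma_*$, we need to convert algorithms into elementary formulas. Put $e_0(x):=x$ and $e_{h+1}:=\exp e_h$. For any $h$ and $C$ we have $Ce_h^C\le e_H$ on $[1,\infty)$ if $H$ is large enough.

A function on the nonnegative integers is a \emph{Kalm\'ar function} if, for some $h$, a Turing machine computes its value at $n$ in at most $e_h(n)$ steps. This is equivalent to Kalm\'ar's definition by bounded sums and products (see \cite[Chapter~12]{C80}). We use the following theorem, which goes back to Mazzanti \cite{M02} and is proved in this form by Marchenkov \cite{M07}:

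\emph{Every Kalm\'ar function is a finite superposition of the functions $x+y$, $\max\{x-y,0\}$, $\lfloor x/y\rfloor$ and $2^x$ on the nonnegative integers, where $\lfloor x/0\rfloor:=0$.}

Call an elementary function $F$ on $[1,\infty)$ \emph{tame} if $|F|+|F'|\le e_h$ for some $h$. Tame functions form a ring, which is closed under $\exp$, $\sin$ and $\arctan$. If $F$ is tame and $F\ge1/e_h$ for some $h$, then $1/F$ is tame. In particular, all the functions $e_h$ and $1/e_h$ are tame. Call a real sequence $(a_n)_{n\ge1}$ \emph{admissible} if for every $h$ there is a tame $F$ such that $|F(n)-a_n|\le1/e_h(n)$ for all $n\ge1$.

\begin{lemma} \label{lem:kalmar}
If $g_1$, $g_2$, $g_3$ are Kalm\'ar functions and $g_3\ge1$, then the sequence $(g_1(n)-g_2(n))/g_3(n)$ is admissible.
\end{lemma}
\begin{proof}
Rational constants and the sequence $(n)$ are admissible, and every admissible sequence is bounded by some $e_h(n)$. On such a range, addition, subtraction, multiplication and $a\mapsto2^a$ have Lipschitz constants at most $e_{h'}(n)$ for some $h'$. Hence these operations preserve admissibility. If $a_n\ge1$ and $|F(n)-a_n|\le1/e_H(n)\le1/2$, then the value of $F/(F^2+1/e_H)$ at $n$ is within $10/e_H(n)$ of $1/a_n$. So reciprocals of admissible sequences with $a_n\ge1$ are admissible.

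Now let $a_n\ge0$ and $b_n\ge1$ be admissible sequences of integers, and choose $h$ with $4b_n\le e_h(n)$. The admissible sequence
\begin{equation*}
  z_n:=\frac{2a_n+1}{2b_n}-\frac12
\end{equation*}
satisfies $\langle z_n\rangle=\lfloor a_n/b_n\rfloor$, and its distance from $\mathbb Z+1/2$ is at least $1/(2b_n)$. Take $H\ge h$ and a tame $F$ with $|F(n)-z_n|\le1/e_H(n)$. Then $\langle F(n)\rangle=\langle z_n\rangle$ and $|\cos\pi F(n)|\ge1/e_h(n)$. By~\eqref{eq:kappa}, the value of the tame function $\kappa(F,1/e_H)$ at $n$ is within $e_h(n)/e_H(n)$ of $\lfloor a_n/b_n\rfloor$. Since $H$ is arbitrary, $\lfloor a_n/b_n\rfloor$ is admissible.

For integers $a,b\ge0$, the number $\iota(b):=\lfloor1/(b+1)\rfloor$ is the indicator of $b=0$, and
\begin{equation*}
  \left\lfloor\frac ab\right\rfloor=(1-\iota(b))\left\lfloor\frac a{b+\iota(b)}\right\rfloor,\qquad
  \max\{a-b,0\}=(a-b)\left(1-\iota\left(\left\lfloor\frac{a+1}{b+1}\right\rfloor\right)\right).
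\end{equation*}
Thus all four operations in the cited theorem preserve admissibility. It follows that $g_1$, $g_2$, $g_3$ are admissible, and so is $(g_1-g_2)/g_3$.
\end{proof}

4. By a \emph{polygon} we mean a continuous piecewise linear function on $\mathbb R$ which has finitely many vertices, all with rational coordinates, and is constant near $+\infty$ and near $-\infty$. It is specified by the list of its vertices. A polygon $P$ is \emph{normalized} if $|P|\le1$ and $|P'|\le1$.

Fix a standard enumeration $M_0,M_1,\dots$ of Turing machines. Let $m\ge6$ and $J\ge1$ be integers with $4m(J+1)\le2^m$. Write $J=2^l(2w+1)$ and run $M_l$ on the input $(m,w)$ for $4^m$ steps. If it halts and outputs a normalized polygon, denote this polygon by $P_{m,J}$. Otherwise set $P_{m,J}:=0$. Define
\begin{equation} \label{eq:W}
  W(2^m+4mJ+x):=P_{m,J}(x),\qquad |x|\le m.
\end{equation}
The intervals occurring here are more than $2$ apart. Extend $W$ linearly across the gaps, and by a constant to the left of the first interval. Then $|W|\le1$, and $W$ is Lipschitz with constant $1$.

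\medskip
5. The rational number $W(\lfloor n^{3/2}\rfloor/n)$ can be computed exactly in time polynomial in $n$, since only pairs $(m,J)$ with $2^m=O(\sqrt n)$ are involved. Lemma~\ref{lem:kalmar} gives a tame function $A_*$ whose value at $n$ is within $1/n$ of this number. Consequently,
\begin{equation} \label{eq:Astar}
  |A_*(n)-W(\sqrt n)|\le\frac2n,\qquad |A_*(n+1)-A_*(n)|\le\frac5{\sqrt n},\qquad n\ge1.
\end{equation}

Apply Lemma~\ref{lem:round} to $A_*$ and $\eta=1/e_H$, and denote the resulting functions by $U_*$ and $\Omega_*$. By induction, $e_h'\le e_h^2$ on $[1,\infty)$. Hence $\eta+|\eta'|\le2e_{H-1}^2/e_H\le12/e_{H-1}$. As $A_*$ is tame, we can fix $H$ so that $\Omega_*(y)\le1/y$ for $y\ge2$. Now define
\begin{equation*}
  S(y):=U_*(y)+U_*(y+\tfrac12),\qquad V_*(x):=\frac{S(x^2+2)}{60},\qquad \sigma_*(x):=G(x+V_*(x)).
\end{equation*}

Let $y\ge2$ and $n=\lfloor y\rfloor$, so that $\langle y\rangle\in\{n,n+1\}$ and $\langle y+1/2\rangle=n+1$. Lemma~\ref{lem:round} and~\eqref{eq:Astar} give
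\begin{gather*}
  |S(y)-\cos^2(\pi y)A_*(\langle y\rangle)-\sin^2(\pi y)A_*(n+1)|\le\frac2y,\\
  |S'(y)|\le\frac{5\pi}{\sqrt n}+\frac4y\le\frac{26}{\sqrt y}.
\end{gather*}
Hence $|V_*|\le4/60$ and $|V_*'|\le52/60$, which proves~\eqref{eq:form}. The first inequality and~\eqref{eq:Astar} also show that $S(y)=W(\sqrt y)+O(y^{-1/2})$. Therefore
\begin{equation} \label{eq:VW}
  60V_*(x)=W(x)+O(1/x),\qquad x\ge1.
\end{equation}

\section{Properties of the constructed sigmoidal functions} \label{sec:properties}

By~\eqref{eq:form}, each of the functions $\sigma$ and $\sigma_*$
\begin{enumerate}
  \item is sigmoidal;
  \item is elementary, and hence real analytic, on $\mathbb R$;
  \item has a positive derivative at every point;
  \item does not depend on the interval of approximation or on any other parameter.
\end{enumerate}

Their approximation properties rest on three lemmas. The first one shows that a network can cancel the increasing part of~\eqref{eq:form} and retain $V$.

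\begin{lemma} \label{lem:cancel}
Let $\phi(x)=G(x+V(x))$, where $V$ is any function with $|V|\le1$. Let $R>0$, $t\ge2R+2$, $1\le\Delta\le t$, $t_1,\dots,t_r\in[t,t+\Delta]$ and $\lambda_1+\dots+\lambda_r=0$. Put $c_i:=\pi t^2\lambda_i/G(t_i)$. Then
\begin{equation*}
  \left|\sum_{i=1}^rc_i\phi(x+t_i)-\sum_{i=1}^r\lambda_iV(x+t_i)\right|\le C\frac\Delta t\sum_{i=1}^r|\lambda_i|,\qquad|x|\le R,
\end{equation*}
where $C$ depends only on $R$.
\end{lemma}
\begin{proof}
By the mean value theorem, $\phi(x+t_i)=G(t_i)+G'(\xi)(x+V(x+t_i))$, where $\xi\ge t/2$ and $|\xi-t|\le\Delta+R+1$. We have $\pi t^2G'(\xi)=t^2/(1+\xi^2)=1+O(\Delta/t)$ and $1/G(t_i)=1+O(1/t)$. Thus
\begin{equation*}
  c_i\phi(x+t_i)=\lambda_i\bigl(\pi t^2+x+V(x+t_i)+O(\Delta/t)\bigr).
\end{equation*}
The terms $\pi t^2+x$ cancel in the sum over $i$.
\end{proof}

The second lemma replaces the list of polynomials used in \cite{GI18}. It shows that every polynomial with rational coefficients can be recovered from the values of the function~\eqref{eq:A} at integers.

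\begin{lemma} \label{lem:poly}
Let $q$ be a nonconstant polynomial with rational coefficients. There is a sequence $t_N\to+\infty$ such that, for every $R>0$,
\begin{equation*}
  A(k)=\sin2\pi q(x)+o(1),\qquad N\to\infty,
\end{equation*}
uniformly over $|x|\le R$ and integers $k$ with $|k-y(t_N+x)|\le1$.
\end{lemma}
\begin{proof}
Replacing $q$ by $1/2-q$ does not change $\sin2\pi q$. So we may assume that $q(x)\to+\infty$ as $x\to-\infty$. Let $n$ be the degree of $q$ and $D$ a common denominator of its coefficients. For large integers $N$ put
\begin{equation*}
  Z:=DN^n\bigl\lceil e^{N/(4n+4)}\bigr\rceil,\qquad p(z):=Zq(z/N),\qquad m:=p(-Z).
\end{equation*}
The polynomial $p$ has integer coefficients, and $m$ is a positive integer of exact order $Z^{n+1}N^{-n}$. Hence $N/Z\to0$, $Z/m\to0$ and $\log m\sim N/4$.

Define $t_N>0$ by $y(t_N)=m^2+Z$. As $t\to+\infty$, we have $\log y(t)\sim\log t$ and $y'(t)\sim2\log t$. Therefore $y'(t_N+x)\sim N$ uniformly for $|x|\le R$. The integers $k$ in the statement thus have the form
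\begin{equation*}
  k=m^2+j,\qquad j=Z+i,\qquad i/N=x+o(1).
\end{equation*}
In particular, $j\sim Z$. Put $\delta:=\sqrt k-m$. From $\delta(2m+\delta)=j$ we get $\delta\to0$ and $\delta\ge1/m$ for large $N$. So $k^{-2}\delta^{-3}\le1/m$, and
\begin{equation*}
  \Phi(k)=\frac{\pi^2}{\sin\pi\delta}+O(k^{-2}\delta^{-3})=\frac\pi\delta+o(1)=\frac{2\pi m}j+o(1).
\end{equation*}
Since $-Z\equiv i\pmod j$, we have $m=p(-Z)\equiv p(i)\pmod j$. Consequently,
\begin{equation*}
  A(k)=\sin\frac{2\pi p(i)}j+o(1)=\sin\left(2\pi\frac Zj\,q\Bigl(\frac iN\Bigr)\right)+o(1)=\sin2\pi q(x)+o(1).\qedhere
\end{equation*}
\end{proof}

The third lemma shows that a threshold of $\sigma_*$ can carry the input of any decoding algorithm that is not too slow, at the cost of few additional bits.

\begin{lemma} \label{lem:decode}
For every Turing machine $M$ and every $R>0$ there is a constant $C$ with the following property. Let $m\ge C$ and $n\ge0$ be integers with $Cm2^n\le2^m$. Let $w_1,\dots,w_r\in\{0,\dots,2^n-1\}$, and assume that on the input $(m,w_i)$ the machine $M$ outputs a normalized polygon $P_i$ within $4^m$ steps. If $\lambda_1+\dots+\lambda_r=0$, then there are integers $\theta_i$ and numbers $c_i$ such that $|\theta_i|\le2^{m+1}$, $|c_i|\le C4^m|\lambda_i|$ and
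\begin{equation*}
  \left|\sum_{i=1}^rc_i\sigma_*(x-\theta_i)-\sum_{i=1}^r\lambda_iP_i(x)\right|\le Cm2^{n-m}\sum_{i=1}^r|\lambda_i|,\qquad|x|\le R.
\end{equation*}
\end{lemma}
\begin{proof}
Let $M=M_l$. Put $J_i:=2^l(2w_i+1)$, $t:=2^m$, $t_i:=t+4mJ_i$ and $\Delta:=m2^{l+n+3}$. If $C$ is large, then $m\ge R$, $t\ge2R+2$ and $4m(J_i+1)\le\Delta\le t$. By~\eqref{eq:W} and~\eqref{eq:VW},
\begin{equation*}
  60V_*(x+t_i)=P_i(x)+O(2^{-m}),\qquad|x|\le R.
\end{equation*}
Apply Lemma~\ref{lem:cancel} with the numbers $60\lambda_i$ and set $\theta_i:=-t_i$.
\end{proof}

\section{Main results} \label{sec:main}

We first prove the closed form version of Theorem~\ref{thm:GI}.

\begin{theorem} \label{thm:1}
Let $\sigma$ be the elementary, strictly increasing sigmoidal function~\eqref{eq:sigma}. For every compact set $Q\subset\mathbb R$, every $f\in C(Q)$ and every $\varepsilon>0$ there are real numbers $c_1$, $c_2$, $\theta_1$, $\theta_2$ with
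\begin{equation*}
  \max_{x\in Q}|f(x)-c_1\sigma(x-\theta_1)-c_2\sigma(x-\theta_2)|<\varepsilon.
\end{equation*}
\end{theorem}
\begin{proof}
After extending and rescaling $f$, we may assume that $Q=[-R,R]$ and $|f|\le1$. Put $d:=2R+1$. Choose a continuous function $F\colon[-R,R+d]\to[-1,1]$ such that $F(x)=f(x)$ and $F(x+d)=-f(x)$ for $x\in Q$. Approximating $(2\pi)^{-1}\arcsin F$, we find a nonconstant polynomial $q$ with rational coefficients and
\begin{equation} \label{eq:qF}
  |\sin2\pi q(x)-F(x)|<\varepsilon/2,\qquad x\in[-R,R+d].
\end{equation}

Let $t=t_N$ be given by Lemma~\ref{lem:poly}, and let $t'$ be the least number such that $t'\ge t+d$ and $y(t')-y(t)\in\mathbb Z+1/2$. Since $y'$ tends to infinity, $t'-t\to d$ as $N\to\infty$. All estimates below are uniform in $x\in Q$. From $y''(z)=O(1/z)$ we obtain
\begin{equation*}
  y(t'+x)-y(t+x)=y(t')-y(t)+O(1/t).
\end{equation*}
So, with $\omega(x):=\cos^2\pi y(t+x)$, we have $\cos^2\pi y(t'+x)=1-\omega(x)+o(1)$.

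Put $\lambda:=8\log y(t)$. Both $8\log y(t+x)$ and $8\log y(t'+x)$ are asymptotic to $\lambda$. Hence Lemma~\ref{lem:round}, \eqref{eq:Omega} and Lemma~\ref{lem:poly} give
\begin{equation*}
  \lambda V(t+x)-\lambda V(t'+x)=\omega(x)\sin2\pi q(x)-(1-\omega(x))\sin2\pi q(x+d)+o(1).
\end{equation*}
By~\eqref{eq:qF}, the right-hand side is within $\varepsilon/2+o(1)$ of $f(x)$. By Lemma~\ref{lem:cancel}, the left-hand side is within $O(t^{-1}\log t)$ of the network with the parameters
\begin{equation*}
  c_1=\frac{\pi t^2\lambda}{G(t)},\qquad c_2=-\frac{\pi t^2\lambda}{G(t')},\qquad\theta_1=-t,\qquad\theta_2=-t'.
\end{equation*}
It remains to take $N$ large enough.
\end{proof}

Two neurons are the minimum for a monotone activation function, because one neuron then computes only monotone functions. If, as in Theorem~\ref{thm:GI}, monotonicity is required only up to $\lambda$, then one neuron with no additive constant is enough.

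\begin{theorem} \label{thm:2}
For every rational $\lambda>0$, the elementary sigmoidal function
\begin{equation*}
  \sigma_\lambda(x):=\frac1{1+e^{-x}}+\lambda\,\frac{U(y(x))+U(y(x)+1/2)}{1+x^2}
\end{equation*}
differs from the logistic function by at most $\lambda$, and the functions $c\,\sigma_\lambda(x-\theta)$ are dense in $C(Q)$ for every compact set $Q\subset\mathbb R$.
\end{theorem}
\begin{proof}
The function $B(x):=U(y(x))+U(y(x)+1/2)$ is even, and $|B|\le\cos^2\pi y+\sin^2\pi y=1$. By Lemma~\ref{lem:round}, \eqref{eq:Omega} and Lemma~\ref{lem:poly}, $B(t_N+x)\to\sin2\pi q(x)$ uniformly on compact sets. Hence
\begin{equation*}
  \lambda^{-1}t_N^2\,\sigma_\lambda(x-t_N)\to\sin2\pi q(-x)
\end{equation*}
uniformly on $Q$. As in~\eqref{eq:qF}, these limits are dense in the unit ball of $C(Q)$.
\end{proof}

We now turn to the size of the thresholds. For $K\subset C[a,b]$ and $\phi\in C(\mathbb R)$ put
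\begin{equation*}
  E_r(K,\phi,T):=\sup_{f\in K}\ \inf_{c_i\in\mathbb R,\ |\theta_i|\le T}\ \max_{x\in[a,b]}\left|f(x)-\sum_{i=1}^rc_i\phi(x-\theta_i)\right|.
\end{equation*}
Let $H_\varepsilon(K)$ be the binary logarithm of the least number of closed balls of radius $\varepsilon$ in $C[a,b]$ that cover $K$.

Write $s>0$ as $s=k+\alpha$ with an integer $k\ge0$ and $0<\alpha\le1$. The H\"older class $K^s[a,b]$ consists of all $f\in C^k[a,b]$ such that
\begin{equation*}
  |f^{(k)}(x)-f^{(k)}(x')|\le|x-x'|^\alpha,\qquad|f^{(j)}(a)|\le1\quad(0\le j\le k).
\end{equation*}
Let $K_0^s$ be the set of $f\in K^s[0,1]$ with $f(0)=\dots=f^{(k)}(0)=0$, and put
\begin{equation*}
  \gamma_s:=\liminf_{\varepsilon\to0}\varepsilon^{1/s}H_\varepsilon(K_0^s).
\end{equation*}
Kolmogorov and Tikhomirov \cite{KT59} proved that $H_\varepsilon(K_0^s)$ has exact order $\varepsilon^{-1/s}$ and that $H_\varepsilon(K_0^1)=1/\varepsilon+O(1)$. Thus $0<\gamma_s<\infty$ and $\gamma_1=1$.

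\begin{theorem} \label{thm:3}
Let $\sigma_*$ be the elementary, strictly increasing sigmoidal function of Section~\ref{sec:construction}. For every $r\ge2$, every $s>0$ and every interval $[a,b]$,
\begin{equation*}
  E_r(K^s[a,b],\sigma_*,T)\sim\inf_{\phi\in C(\mathbb R)}E_r(K^s[a,b],\phi,T)\sim\left(\frac{\gamma_s(b-a)}{r\log_2T}\right)^s
\end{equation*}
as $T\to\infty$. For $\sigma_*$ this asymptotics is attained with integer thresholds and $|c_i|\le T^3$. In particular, Theorem~\ref{thm:1} also holds for $\sigma_*$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} We describe $f$ by $r$ binary words and give one word to each neuron. Fix $0<\tau<1/2$ and put $D:=\lceil\tau^{-2}\rceil$. Choose polygons $g_1,\dots,g_B$, with $\log_2B=H_\tau(K_0^s)$, which form a $(\tau+\tau^2)$-net for $K_0^s$ on $[0,1]$. Let $L$ be a large integer. All estimates below are uniform in $f\in K^s[a,b]$. Their constants may depend on $s$, $r$, $a$, $b$ and $\tau$, except that $C_s$ denotes constants depending only on $s$.

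Extend $f$ to a $C^k$ function on $\mathbb R$ by keeping $f^{(k)}$ constant on each side of $[a,b]$. For integers $j$ with $\lfloor La\rfloor\le j\le\lceil Lb\rceil$ put
\begin{equation*}
  f_j(z):=L^sf\left(\frac{j+z}L\right),
\end{equation*}
and let $p_j$ be the Taylor polynomial of $f_j$ of degree $k$ at $0$. The restriction of $f_j-p_j$ to $[0,1]$ belongs to $K_0^s$. The polynomial $p_{j+1}(z)-p_j(z+1)$ is the Taylor polynomial of $(f_j-p_j)(1+z)$, so its coefficients lie in $[-1,1]$. Round the coefficients of $p_j$ to multiples of $1/D$, and call the result $\tilde p_j$. Then
\begin{equation} \label{eq:diff}
  D\bigl(\tilde p_{j+1}(z)-\tilde p_j(z+1)\bigr)
\end{equation}
has integer coefficients bounded by $C_sD$. Choose indices $\nu_j$ such that
\begin{equation*}
  |f_j-\tilde p_j-g_{\nu_j}|\le\tau':=\tau+(k+2)\tau^2\quad\text{on }[0,1].
\end{equation*}

Fix an integer $\beta>s/\alpha$. Let $P$ be the polygon with the nodes $(j+z)/L$, where $z\in\{0,L^{-\beta},2L^{-\beta},\dots,1-L^{-\beta}\}$, and the values $\tilde p_j(z)+g_{\nu_j}(z)$ at these nodes. On $[a,b]$, the function $f$ is within $O(L^{-\alpha\beta})$ of its own piecewise linear interpolant with these nodes. Hence
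\begin{equation} \label{eq:fP}
  |f-L^{-s}P|\le(\tau'+o(1))L^{-s}\quad\text{on }[a,b].
\end{equation}

Divide the indices $j$ into $r$ consecutive groups, each with at most $L(b-a)/r+3$ elements. Let $P^{(i)}$ be the polygon with the same nodes which equals $P$ at the nodes of the $i$-th group and vanishes at the others. Then $P=\sum_iP^{(i)}$. The values and slopes of $P^{(i)}$ are $O(L^{s+\beta+1})$. Put
\begin{equation*}
  \beta':=k+\beta+3,\qquad\mu_1=\dots=\mu_{r-1}:=L^{\beta'},\qquad\mu_r:=(1-r)L^{\beta'}.
\end{equation*}
Then $\sum_i\mu_i=0$, and the polygons $P_i:=P^{(i)}/\mu_i$ are normalized for large $L$.

The polygon $P_i$ is determined by the following data. First, we record $L$, $i$, $\lfloor La\rfloor$, $\lceil Lb\rceil$, the endpoints of the $i$-th group and the first polynomial $\tilde p_j$ of this group. This takes $O(\log L)$ bits. Second, we record the indices $\nu_j$ and the successive differences~\eqref{eq:diff} within the group. This takes at most
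\begin{equation*}
  h_\tau:=H_\tau(K_0^s)+C_s\log_2(1/\tau)
\end{equation*}
bits for each $j$. So $P_i$ is encoded by an integer $w_i<2^n$, where
\begin{equation*}
  n=\frac{L(b-a)h_\tau}r+O(\log L)
\end{equation*}
does not depend on $f$. A single Turing machine, which stores $k$, $\beta$, $r$, $D$ and $g_1,\dots,g_B$, computes $P_i$ from $w_i$ in time polynomial in $L$.

Put $m:=n+\lceil(\beta'+2)\log_2L\rceil$. Then $m\sim L(b-a)h_\tau/r$, and for large $L$ Lemma~\ref{lem:decode} applies with $\lambda_i:=L^{-s}\mu_i$. It gives a network with integer thresholds $|\theta_i|\le2^{m+1}$ and coefficients $|c_i|\le8^m$, which differs from $L^{-s}P$ on $[a,b]$ by
\begin{equation*}
  O\bigl(m2^{n-m}L^{\beta'-s}\bigr)=O(L^{-s-1}).
\end{equation*}
Given $T$, take the largest $L$ with $2^{m+1}\le T$. Then $L\sim r\log_2T/((b-a)h_\tau)$, and~\eqref{eq:fP} yields
\begin{equation*}
  \limsup_{T\to\infty}\,(\log_2T)^sE_r(K^s[a,b],\sigma_*,T)\le\tau'h_\tau^s\left(\frac{b-a}r\right)^s.
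\end{equation*}
Since $\liminf_{\tau\to0}\tau'h_\tau^s=\gamma_s^s$, the upper bound follows.

\emph{Lower bound.} If $g\in K_0^s$, then $(b-a)^sg((x-a)/(b-a))$ belongs to $K^s[a,b]$. Therefore
\begin{equation*}
  H_{\varepsilon+\varepsilon^2}(K^s[a,b])\ge(1-o(1))\,\gamma_s(b-a)\,\varepsilon^{-1/s},\qquad\varepsilon\to0.
\end{equation*}
Fix $0<\vartheta<1$ and put $\varepsilon:=\bigl(\vartheta\gamma_s(b-a)/(r\log_2T)\bigr)^s$. Suppose that $E_r(K^s[a,b],\phi,T)<\varepsilon$ for some $\phi\in C(\mathbb R)$. Theorem~\ref{thm:lower}, which is proved independently in Section~\ref{sec:lower}, then gives
\begin{equation*}
  (1-o(1))\,\vartheta^{-1}r\log_2T\le r\log_2T+O(\log\log T),
\end{equation*}
with error terms independent of $\phi$. This is false for large $T$. Letting $\vartheta\to1$ proves the lower bound.

The last assertion holds because the multiples of functions from $K^1[a,b]$ are dense in $C[a,b]$.
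\end{proof}

\begin{remark}
Several ingredients of the above proofs come from earlier work. Selecting a member of a dense family by a threshold is the method of \cite{MP99, GI16, GI18}. The function $\kappa$ is a primitive of the Poisson kernel, which is used for sampling in \cite{B86}. Approximation of sequences by elementary functions with arbitrary real constants is due to Laczkovich and Ruzsa \cite{LR00}, and Lemma~\ref{lem:kalmar} is a version without such constants. Masking the jumps of shifted staircases by a partition of unity appears in \cite{Y21}. The congruence in Lemma~\ref{lem:poly} is of the kind used in Bshouty's method for evaluating polynomials by integer division (see \cite{LZ08}). Running all machines with a clock is standard in the theory of Kolmogorov complexity \cite{LV19}. Coding Taylor coefficients by their differences goes back to \cite{KT59}, and a reusable table of local patterns occurs in \cite{Y17}.
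\end{remark}

\section{Examples} \label{sec:examples}

We illustrate the results for $\sigma_*$ with two neurons on the interval $[-1,1]$, which is the setting of the examples in \cite{GI18}.

First consider the whole Lipschitz class $K^1[-1,1]$. By Theorem~\ref{thm:3}, the error $\varepsilon$ can be guaranteed with two integer thresholds of $(1+o(1))/\varepsilon$ binary digits each. No continuous activation function guarantees this error with $|\theta_i|\le2^{\vartheta/\varepsilon}$ if $\vartheta<1$ is fixed and $\varepsilon$ is small.

Functions that are easy to compute need much smaller thresholds. Let $f$ be a Lipschitz function whose values at the points $j2^{-m}\in[-1,1]$ can be computed within $2^{-m}$ in time polynomial in $m$. The polygon through the computed values is within $O(2^{-m})$ of $f$. After division by a fixed integer $\Lambda$ it is normalized, and for large $m$ it can be written down in $4^m$ steps. Let a machine output this normalized polygon on the input $(m,0)$, and the zero polygon on the input $(m,1)$. Lemma~\ref{lem:decode} with $n=1$ and $\lambda_1=-\lambda_2=\Lambda$ gives the error $O(m2^{-m})$. Thus the error $\varepsilon$ is reached with
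\begin{equation*}
  |\theta_1|,\ |\theta_2|\le C_f\,\varepsilon^{-1}\log(1/\varepsilon),\qquad 0<\varepsilon\le1/2.
\end{equation*}
This applies to all four test functions of \cite{GI18}, including $\sin x-x\cos(x+1)$, which produced the threshold quoted in the Introduction. We have not estimated the constants $C_f$, so this is an asymptotic statement and not a numerical comparison.

\section{Analysis of arbitrary activation functions} \label{sec:lower}

Could an irregular activation function do better than $\sigma_*$? A direct count of parameters does not exclude this. The coefficients $c_i$ are unbounded and the thresholds have infinite precision, so a tiny change of $\theta_i$ may change the network completely. We show that, after smoothing, bounded networks with nearly equal thresholds nevertheless lie close to a space of bounded dimension. The reason is that translations commute.

Fix a nonnegative function $\psi\in C^\infty(\mathbb R)$ with support in $[-1,1]$ and integral $1$. For $\rho>0$ write $\widetilde F(x):=\int F(x-\rho z)\psi(z)\,dz$. Put $\nu:=r!$ and $\partial:=d/dx$.

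\begin{lemma} \label{lem:rigid}
Let $0<\rho<\min\{1,(b-a)/8\}$, $0<\delta\le\rho/r$ and $I:=[a+3\rho,b-3\rho]$. Let $g_1,\dots,g_r\in C(\mathbb R)$, and let $\mathcal F$ be a finite family of functions of the form
\begin{equation} \label{eq:F}
  F(x)=\sum_{i=1}^rc_ig_i(x+h_i),\qquad c_i\in\mathbb R,\quad|h_i|\le\delta,
\end{equation}
with $|F|\le1$ on $[a,b]$. Then there is a linear space $X\subset C(I)$ of dimension at most $(r+1)\nu$ such that
\begin{equation*}
  \operatorname{dist}_{C(I)}(\widetilde F,X)\le C\delta\rho^{-2\nu-2},\qquad F\in\mathcal F.
\end{equation*}
The constant $C$ depends only on $r$, $a$, $b$ and $\psi$.
\end{lemma}
\begin{proof}
1. The finite linear combinations of the shifts $S_hg:=g(\cdot+h)$ form a commutative ring. Consider an element $D=\sum_ld_lS_{h_l}$ with at most $\nu$ distinct shifts $h_l$, all satisfying $|h_l|\le r\delta$. Put
\begin{equation*}
  p_D(z):=\sum_{k<\nu}\frac{z^k}{k!}\sum_ld_lh_l^k,
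\end{equation*}
and let $\|D\|$ be the largest modulus of a coefficient of $p_D$. Since Vandermonde matrices are nonsingular, $\|D\|>0$ if $D\ne0$. We claim that, for smooth $u$,
\begin{equation} \label{eq:taylor}
  |Du(x)-p_D(\partial)u(x)|\le C\delta\|D\|\max_{|x'-x|\le r\delta}|u^{(\nu)}(x')|.
\end{equation}
Denote the maximum by $M$. The left-hand side equals $|\sum_ld_lR(h_l)|$, where
\begin{equation*}
  R(h):=u(x+h)-\sum_{k<\nu}u^{(k)}(x)\frac{h^k}{k!}.
\end{equation*}
For $k<\nu$ and $|h|\le r\delta\le1$ we have $|R^{(k)}(h)|\le r\delta M$. By Newton's formula, the polynomial of least degree which interpolates $R$ at the points $h_l$ has degree less than $\nu$ and coefficients bounded by $C\delta M$. Replacing $R$ by this polynomial in the sum proves~\eqref{eq:taylor}.

2. Fix a representation~\eqref{eq:F} for each $F\in\mathcal F$, and form the matrix with the rows $(c_1S_{h_1},\dots,c_rS_{h_r})$. If this matrix is zero, take $X=\{0\}$. Otherwise let $n\le r$ be the largest order of a nonzero minor. Every minor is an operator of the kind considered in Step~1. Among the minors of order $n$ choose one, $D_0$, for which $\|D_0\|$ is largest. Let $F_1,\dots,F_n$ correspond to its rows.

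Take any $F\in\mathcal F$ and any $i\le r$. Border the minor $D_0$ with the row of $F$ and the $i$-th column. The resulting determinant vanishes, since it either has a repeated row or column or is, up to sign, a minor of order $n+1$. Expand it along the added column. The cofactors do not depend on $i$. Applying the expansion to $g_i$ and summing over $i$, we obtain
\begin{equation} \label{eq:relation}
  D_0F=\sum_{j=1}^nD_jF_j\quad\text{on }\mathbb R.
\end{equation}
Here each $D_j$ is zero or, up to sign, a minor of order $n$. Hence $\|D_j\|\le\|D_0\|$. Dividing~\eqref{eq:relation} by $\|D_0\|$, we may assume that $\|D_0\|=1$. The polynomial $p:=p_{D_0}$ does not depend on $F$. Define
\begin{equation*}
  X:=\bigl\{u\in C^\infty(I)\colon p(\partial)u\in\operatorname{span}\{\widetilde F_j^{(k)}\colon1\le j\le n,\ 0\le k<\nu\}\bigr\}.
\end{equation*}
Since $p\ne0$ and $\deg p<\nu$, we have $\dim X\le(r+1)\nu$.

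3. The identity~\eqref{eq:relation} remains valid after smoothing and differentiation. On $[a+\rho,b-\rho]$ we have $|\widetilde F^{(k)}|\le C_k\rho^{-k}$, and the same holds for $\widetilde F_j$. So, by~\eqref{eq:taylor}, the smooth function
\begin{equation*}
  w:=p(\partial)\widetilde F-\sum_{j=1}^np_{D_j}(\partial)\widetilde F_j
\end{equation*}
satisfies $|w^{(k)}|\le C\delta\rho^{-\nu-k}$ on $[a+2\rho,b-2\rho]$ for $k\le\nu+2$. Choose a smooth function $\chi$ supported in this interval, with $\chi=1$ on $I$ and $|\chi^{(k)}|\le C_k\rho^{-k}$. Put $\widehat w(z):=\int\chi(x)w(x)e^{-zx}\,dx$. Integration by parts gives
\begin{equation} \label{eq:laplace}
  |\widehat w(z)|\le C\delta\rho^{-2\nu-2}(2+|z|)^{-\nu-2},\qquad0\le\operatorname{Re}z\le2\nu.
\end{equation}

4. It remains to find a small solution of $p(\partial)Y=w$ on $I$. As in the usual construction of fundamental solutions, we integrate along a line that avoids the zeros of $p$. Write $p(z)=c\prod_l(z-\zeta_l)$. Since some coefficient of $p$ has modulus $1$, we have $|c|\prod_l(1+|\zeta_l|)\ge1$. There are fewer than $\nu$ zeros, so for some $\xi\in\{0,2,\dots,2\nu\}$ the line $\operatorname{Re}z=\xi$ is at distance at least $1$ from all of them. On this line $1+|\zeta_l|\le(2+|z|)|z-\zeta_l|$, whence $|p(z)|\ge(2+|z|)^{-\nu}$. The function
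\begin{equation*}
  Y(x):=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=\xi}\frac{\widehat w(z)}{p(z)}\,e^{zx}\,dz
\end{equation*}
is real. As $\chi w$ is smooth and compactly supported, $Y$ is smooth and $p(\partial)Y=\chi w$. By~\eqref{eq:laplace}, $|Y|\le C\delta\rho^{-2\nu-2}$ on $[a,b]$. Since the restriction of $\widetilde F-Y$ to $I$ belongs to $X$, the lemma is proved.
\end{proof}

We can now prove the limitation of SLFNs with fixed weights that was used in Theorem~\ref{thm:3}.

\begin{theorem} \label{thm:lower}
Let $r\ge1$, $B>0$ and $0<\alpha\le1$. Let $K$ be a nonempty set of functions on $[a,b]$ satisfying $|f|\le B$ and $|f(x)-f(x')|\le B|x-x'|^\alpha$. There are positive constants $C$ and $\varepsilon_0$, depending only on $r$, $B$, $\alpha$, $a$ and $b$, with the following property. If $\phi\in C(\mathbb R)$, $T\ge1$ and $E_r(K,\phi,T)<\varepsilon<\varepsilon_0$, then
\begin{equation*}
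  H_{\varepsilon+\varepsilon^2}(K)\le r\log_2T+C\log(1/\varepsilon).
\end{equation*}
\end{theorem}
\begin{proof}
Put $\rho:=\varepsilon^{3/\alpha}$ and $\delta:=\varepsilon^3\rho^{2\nu+2}$. For small $\varepsilon$ these numbers satisfy the conditions of Lemma~\ref{lem:rigid}. Choose a finite $\varepsilon^3$-net $K'\subset K$ for $K$. For each $f\in K'$ choose a network $F_f$ with the activation function $\phi$ and thresholds in $[-T,T]$ such that $|f-F_f|\le\varepsilon$ on $[a,b]$. Then $|F_f|\le B+1$ on $[a,b]$, and
\begin{equation*}
  |f-\widetilde F_f|\le\varepsilon+B\rho^\alpha=\varepsilon+B\varepsilon^3\quad\text{on }I.
\end{equation*}

Divide $[-T,T]^r$ into at most $(3T/\delta)^r$ cubes with sides at most $\delta$. The functions $F_f/(B+1)$ whose threshold vectors lie in one cube form a family as in Lemma~\ref{lem:rigid}, where the $g_i$ are fixed translates of $\phi$. Hence, on $I$, the corresponding functions $\widetilde F_f$ lie within $C\varepsilon^3$ of a ball of radius $C$ in a space of dimension at most $(r+1)\nu$. This ball has an $\varepsilon^3$-net with at most $(C\varepsilon^{-3})^{(r+1)\nu}$ elements.

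Take the union of these nets over all cubes, and extend its elements continuously from $I$ to $[a,b]$ by constants. On each of the two added intervals, a function from $K$ varies by at most $B(3\rho)^\alpha\le3B\varepsilon^3$. We obtain an $(\varepsilon+C\varepsilon^3)$-net for $K$ with at most
\begin{equation*}
  (3T/\delta)^r(C\varepsilon^{-3})^{(r+1)\nu}
\end{equation*}
elements. Since $\delta$ is a fixed power of $\varepsilon$ and $C\varepsilon^3\le\varepsilon^2$ for small $\varepsilon$, the theorem follows.
\end{proof}

The functions $g_i$ in Lemma~\ref{lem:rigid} are arbitrary. Hence Theorem~\ref{thm:lower} remains true if each neuron has its own continuous activation function. In particular, no other choice of fixed weights can improve the constant in Theorem~\ref{thm:3}.

\end{document}
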